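# How much strength do hierarchical mixture hazards borrow? Exact posterior rates for increasing hazards

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical completely random measures are placed on the hazard rates of several populations so that each sample can learn from the others. We determine how much is learned. We consider generalized gamma hierarchies with the Dykstra–Laud kernel and gamma hyperpriors, and $d$ right-censored samples on a bounded time window. The true hazards are positive, with slopes bounded away from zero and infinity, and the loss is a truncated squared $L^2$ distance averaged over the samples. For samples of comparable size $n$ and every vector of such hazards, we give an explicit rate that bounds the posterior loss from above, uniformly in $d$, and also from below whenever the rate is at least $4/n$. The prior of Camerlenghi, Lijoi and Prünster turns out to obey a square-root law: $d\le n/27$ identical populations yield a loss of order $(n\sqrt d)^{-2/3}$, whereas pooling yields $(nd)^{-2/3}$. Giving the root of the hierarchy its own scale removes this defect. The posterior then attains the minimax rate at every unknown level of heterogeneity, up to an additive $1/n$ and with no logarithmic factor. With one scale per sample we obtain an oracle upper bound that allows arbitrary sample sizes and outlying populations. The main tool is a theorem showing that, in these models, prior mass alone implies contraction, whatever the law of the root and of the scales.

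**Keywords:** Bayesian nonparametrics, borrowing of strength, completely random measures, hazard rate mixtures, minimax adaptation, partial exchangeability, posterior contraction.

**AMS Classification 2020:** 62G20; 62N02; 62F15; 60G57.

## 1 Introduction

Nonparametric priors are tied together through a common random root, as in the hierarchical Dirichlet process [21], so that related samples inform one another. Camerlenghi, Lijoi and Prünster [1] brought this construction to survival analysis. In the version they implement, the hazard rates of $d$ populations are $\tilde h_\ell(t)=\alpha\,\tilde\mu_\ell((-\infty,t])$, where

$$
\begin{aligned}
\tilde\mu_1,\dots,\tilde\mu_d\mid\tilde\mu_0&\overset{\rm iid}{\sim}\mathrm{CRM}\big(\rho(s)\,\mathrm ds\,\tilde\mu_0(\mathrm dy)\big),\\
\tilde\mu_0&\sim\mathrm{CRM}\big(\rho_0(s)\,\mathrm ds\,c_0P_0(\mathrm dy)\big)
\end{aligned}\tag{1}
$$

are generalized gamma completely random measures (CRMs), and $\alpha$ and $c_0$ have independent gamma priors. They characterize the posterior and study its weak consistency for fixed $d$.

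Consistency cannot tell whether the hierarchy serves its purpose, since independent priors are consistent too. One sample of size $n$ allows an increasing hazard to be estimated with squared error $n^{-2/3}$. Pooling $d$ such samples from the same population gives $(nd)^{-2/3}$. The question is where the posterior falls between these two orders, and how this depends on the actual differences among the populations.

We answer it for right-censored data on a bounded window and for positive true hazards with slopes bounded away from zero and infinity. The loss is a truncated squared $L^2$ distance, averaged over the samples. For samples of comparable size $n$, the answer involves an explicit index $R\ge1/n$, which is the best trade-off between bias and variance in smoothing the contrasts between the true hazards.

1. Under (1) the posterior loss has order $R+(n\sqrt d)^{-2/3}$. Thus $d$ identical samples are worth only $\sqrt d$ of them.
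2. If the root has its own scale parameter, the order becomes $R+(nd)^{-2/3}$. Up to an additive $1/n$, this is minimax simultaneously over all levels of heterogeneity.
3. If every sample has its own scale, an oracle upper bound holds for arbitrary sample sizes. It charges each population only for its own departure from a common hazard, plus a logarithmic term.

In the first two statements the upper bound holds for all $n$ and $d$. The lower bound holds at every vector of true hazards for which the stated order is at least $4/n$.

The usual route to posterior rates [10] requires a set that carries almost all the prior mass and has small entropy. This is the obstacle here. The hyperprior gives appreciable weight to scales under which the $d$ hazards look unrelated, and the entropy of $d$ unrelated monotone functions allows no borrowing at all. We show instead that a hazard drawn from the prior can be approximated, to within a fixed fraction of *its own distance from the truth*, by the root plus a correction of bounded complexity. This holds uniformly in the root and in the scale, and it removes the need for an entropy condition.

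Mixture hazards go back to [9, 14] and were extended to general CRMs in [11]. Their consistency is studied in [7, 4] and, for hierarchical versions, in [1, 5]. For a single sample, Dirichlet mixtures are known to estimate monotone densities and intensities at the cube-root rate up to logarithmic factors [19, 6]. For hierarchical Dirichlet mixtures, Nguyen [17] proved that learning the base measure can benefit a new group, and Catalano et al. [3] obtained rates for a fixed number of samples. We know of no earlier matching upper and lower bounds for a hierarchical CRM prior in terms of the heterogeneity of a growing number of populations.

On the frequentist side, adaptation to heterogeneity and to outlying tasks is studied by Duan and Wang [8] in parametric models. Li and Yang [13] find the exact minimax rate for many isotonic calibration problems, and it too consists of a pooled cube-root term and a heterogeneity term. Our minimax bound is therefore a benchmark of a known type, and the contribution concerns the posterior. Our lower bounds for the posterior use the principle of Castillo [2]. Rates that are exact at each truth were obtained for rescaled Gaussian priors in [20, 18].

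Section 2 defines the priors and the sampling model. Section 3 contains the general contraction theorem. The exact rates and their optimality are the subject of Section 4, and Section 5 works out three examples. All proofs are in the Supplementary material.

## 2 Hierarchical hazards with random scales

A generalized gamma subordinator $\xi$ of index $\sigma\in[0,1)$ has no drift and Lévy density $\rho(s)=s^{-1-\sigma}e^{-s}/\Gamma(1-\sigma)$. For $\theta<1$,

$$
\mathbb E\,e^{\theta\xi(v)}=e^{v\Lambda(\theta)},\qquad \Lambda(\theta)=\frac{1-(1-\theta)^\sigma}{\sigma},\tag{2}
$$

with $\Lambda(\theta)=-\log(1-\theta)$ in the gamma case $\sigma=0$. Hence $\xi(v)$ has mean $v$ and variance $(1-\sigma)v$.

**Definition 1.** A *scaled hierarchical prior* $\Pi$ is the law of

$$
\tilde h_\ell(t)=\alpha_\ell\,\xi_\ell\big(\tilde g(t)/\alpha_\ell\big),\qquad t\in[0,1],\quad \ell=1,\dots,d.\tag{3}
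$$

The *root* $\tilde g$ is a nonnegative, nondecreasing, right-continuous process, and the *scales* $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_d)$ are positive random variables. The $\xi_\ell$ are independent generalized gamma subordinators of index $\sigma$, independent of $(\tilde g,\boldsymbol\alpha)$.

Given $(\tilde g,\boldsymbol\alpha)$, the variable $\tilde h_\ell(t)$ has mean $\tilde g(t)$ and variance $(1-\sigma)\alpha_\ell\tilde g(t)$. A small scale therefore means strong pooling.

In our three examples the root is

$$
\tilde g(t)=\alpha_0\,\xi_0\big(c_0(t+1)/2\big).\tag{4}
$$

Here $\xi_0$ is a generalized gamma subordinator of index $\sigma_0\in[0,1)$, $c_0$ has a gamma law, and $\xi_0$, $c_0$, $(\alpha_0,\dots,\alpha_d)$ and $(\xi_1,\dots,\xi_d)$ are independent. All gamma laws have arbitrary fixed parameters.

**Example 1.** (One scale.) Under $\Pi_1$, $\alpha_0=\alpha_1=\dots=\alpha_d$ is a gamma variable. This is (1) with $P_0$ uniform on $[-1,1]$, and it is the prior implemented in [1, Sections 6–7].

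**Example 2.** (Two scales.) Under $\Pi_2$, $\alpha_0$ and $\alpha_1=\dots=\alpha_d$ are two independent gamma variables.

**Example 3.** (Sample-specific scales.) Under $\Pi_3$, the variables $\alpha_1,\dots,\alpha_d$ are iid gamma and independent of the gamma variable $\alpha_0$.

**Remark 1.** In [1] the support of $P_0$ starts at time $0$, which forces $\tilde h_\ell(0)=0$. We let it start before the observation window, so that the hazards are positive there. This amounts to observing the model of [1] with delayed entry. Given their hyperparameters, $\Pi_2$ and $\Pi_3$ are also hierarchical CRM models, the latter with sample-specific Lévy densities as allowed in [1, Remark 1].

We now describe the data. Fix $L\ge2$ and put $B=2L+1$. Let $\mathcal H$ be the set of absolutely continuous functions $h$ on $[0,1]$ such that

$$
L^{-1}\le h(0)\le L,\qquad L^{-1}\le h'\le L\quad\text{a.e.}
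$$

The set $\mathcal H$ is convex, and its elements take values in $[1/L,2L]$.

Sample $\ell$ has $n_\ell\ge1$ subjects, and $N=\sum_\ell n_\ell$. Their lifetimes $X_{\ell,i}$ have hazard $h_\ell$ on $[0,1]$. Their censoring times $C_{\ell,i}\in[0,1]$ have survival function $G_\ell(t)=\mathbb P(C_{\ell,i}\ge t)$, with $G_\ell(1)\ge1/L$. All these variables are independent. The data $\boldsymbol X$ consist of

$$
T_{\ell,i}=X_{\ell,i}\wedge C_{\ell,i},\qquad \Delta_{\ell,i}=\mathbb 1\{X_{\ell,i}\le C_{\ell,i}\}.
$$

We write $\mathbb P_{\boldsymbol h}$ for their law, and $\mathbb P^0,\mathbb E^0$ when $\boldsymbol h$ is the true vector $\boldsymbol h^0$. We assume throughout that $\boldsymbol h^0\in\mathcal H^d$.

Let $\|\cdot\|$ be the norm of $L^2[0,1]$. The loss and the posterior risk are defined by

$$
D_\ell^2=\int_0^1\min\{(h_\ell-h^0_\ell)^2,1\},\qquad
\mathcal L(\boldsymbol h)=\frac1N\sum_{\ell=1}^dn_\ell D_\ell^2,\qquad
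\mathcal R(\Pi)=\mathbb E^0\!\int\mathcal L\,\mathrm d\Pi(\cdot\mid\boldsymbol X).
$$

The letters $C,M,\kappa$ denote positive constants that may change from line to line. Unless otherwise stated, they depend only on $L,\sigma,\sigma_0$ and the parameters of the gamma hyperpriors. They never depend on $d$, the sample sizes, $\boldsymbol h^0$ or the $G_\ell$. The same convention applies to $\lesssim$ and $\asymp$.

## 3 Posterior contraction

Our first result places no condition on the joint law of the root and the scales, other than a lower bound on prior mass.

**Theorem 1.** *Let $\Pi$ be a scaled hierarchical prior, $A\ge1$ and $x\ge\max\{N^{1/3},d\}$. Suppose that*

$$
\Pi\Big(A^{-1}\le\tilde h_\ell\le A\ \text{ for all }\ell,\quad \sum_\ell n_\ell\|\tilde h_\ell-h^0_\ell\|^2\le Ax\Big)\ge e^{-Ax}.\tag{5}
$$

*Then, for a constant $M$ depending only on $A$, $L$ and $\sigma$,*

$$
\mathbb E^0\,\Pi(\mathcal L>Mx/N\mid\boldsymbol X)\le4e^{-x}.
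$$

Since $\mathcal L\le1$ and $e^{-x}\le2x^{-2}\le2x/N$, it follows that $\mathcal R(\Pi)\le(M+8)x/N$. The pointwise posterior median $\hat{\boldsymbol h}$ inherits this rate. Indeed, at least half of the posterior mass of $\tilde h_\ell(t)$ lies at least as far from $h_\ell^0(t)$ as the median does, so that

$$
\mathbb E^0\mathcal L(\hat{\boldsymbol h})\le2\,\mathcal R(\Pi).\tag{6}
$$

Theorem 1 rests on the following property of the prior. Let $\|f\|_{BV}$ be the sum of $|f(0)|$ and the total variation of $f$ on $[0,1]$. For a draw from the prior, let $\varrho_\ell$ be the smallest of the numbers $2^kn_\ell^{-1/2}$, $k=0,1,\dots$, that is at least $D_\ell$.

**Proposition 1.** *Under a scaled hierarchical prior there are a random function $f_\ell$ and a random variable $J_\ell\ge0$, both determined by $(\xi_\ell,\tilde g,\alpha_\ell)$, such that*

$$
\sup_{[0,1]}\big|\tilde h_\ell\wedge B-\{(\tilde g\wedge2B)+f_\ell\}\wedge B\big|\le\frac{\varrho_\ell}{30},\qquad\|f_\ell\|_{BV}\le J_\ell\,\varrho_\ell,
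$$

*and $\mathbb E[e^{\kappa J_\ell}\mid\tilde g,\boldsymbol\alpha]\le C$. The constants depend only on $L$ and $\sigma$.*

A ball of radius $J\varrho$ for $\|\cdot\|_{BV}$ has entropy of order $J$ at resolution $\varrho/30$. So, once the root is described, each sample adds only a bounded amount of entropy. The reason is that a draw needs a complex correction only when it is unusually close to the truth, and the prior probability of being that close is exponentially small in the same complexity. For Gaussian measures, a link of this kind between entropy and small balls is due to Kuelbs and Li [12].

## 4 Borrowing of strength

### 4.1 Exact rates

We measure a contrast $f$ between two hazards, at a bandwidth $b\in(0,1]$, by the seminorm

$$
\omega^2(f;b)=b^2\|f\|^2+\frac1b\int_0^b\!\!\int_0^{1-s}\{f(t+s)-f(t)\}^2\,\mathrm dt\,\mathrm ds.
$$

If $f$ is absolutely continuous, then

$$
b^2\|f\|^2\le\omega^2(f;b)\le b^2\big(\|f\|^2+\|f'\|^2\big).\tag{7}
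$$

Call the sample sizes *comparable* if $n\le n_\ell\le Ln$ for all $\ell$, where $n=\min_\ell n_\ell$. With $\bar h^0=d^{-1}\sum_\ell h^0_\ell$, define

$$
\Omega^2(b)=\frac1d\sum_{\ell=1}^d\omega^2(h^0_\ell-\bar h^0;b),\qquad R=\inf_{0<b\le1}\Big\{\Omega^2(b)+\frac1{nb}\Big\}.
$$

The index $R$ equals $1/n$ when the populations coincide. By (7) it never exceeds $Cn^{-2/3}$.

**Theorem 2.** *Let the sample sizes be comparable, let $\boldsymbol h^0\in\mathcal H^d$, and set*

$$
\varepsilon_1^2=R+(n\sqrt d)^{-2/3},\qquad\varepsilon_2^2=R+(nd)^{-2/3}.
$$

*There is a constant $M$ such that the following hold for $j=1,2$.*

(i) *For all $n$ and $d$,*
$$\mathbb E^0\,\Pi_j(\mathcal L>M\varepsilon_j^2\mid\boldsymbol X)\le4e^{-N\varepsilon_j^2}.$$

(ii) *If $\varepsilon_j^2\ge4/n$, then*
$$\mathbb E^0\,\Pi_j(\mathcal L<\varepsilon_j^2/M\mid\boldsymbol X)\le2e^{-N\varepsilon_j^2},$$
*and consequently $\mathcal R(\Pi_j)\asymp\varepsilon_j^2$.*

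The condition in (ii) holds at every $\boldsymbol h^0$ when $d\le n/27$ for $j=1$, and when $d\le\sqrt{n/27}$ for $j=2$. For larger $d$ it holds whenever $R\ge4/n$. Even for $d=1$, the theorem gives the rate $n^{-2/3}$ without a logarithmic factor.

The square root in $\varepsilon_1$ has a simple explanation. Under $\Pi_1$, a small scale $\alpha$ requires the random measures in (1) to have mass of order $1/\alpha$. This has prior probability about $e^{-1/\alpha}$. A large scale makes each of $d$ identical populations fit its own noise, at a total cost of order $d\sqrt{n\alpha}$ in log marginal likelihood. The two costs balance when the squared error $\sqrt{\alpha/n}$ has order $(n\sqrt d)^{-2/3}$. Under $\Pi_2$, the scale of the samples can decrease while the root stays unchanged.

### 4.2 Sample-specific scales

We now allow arbitrary sample sizes. For a candidate common hazard $g\in\mathcal H$, let

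$$
R_\ell(g)=\inf_{0<b\le1}\Big\{\omega^2(h^0_\ell-g;b)+\frac1{n_\ell b}\Big\}.
$$

**Theorem 3.** *Let $n_1,\dots,n_d\ge1$ and $\boldsymbol h^0\in\mathcal H^d$, and set*

$$
\varepsilon_3^2=N^{-2/3}+\inf_{g\in\mathcal H}\frac1N\sum_{\ell=1}^d\{n_\ell R_\ell(g)+\log n_\ell\}.
$$

*Then $\mathbb E^0\,\Pi_3(\mathcal L>M\varepsilon_3^2\mid\boldsymbol X)\le4e^{-N\varepsilon_3^2}$. The same bound holds with the terms $\log n_\ell$ deleted for the variant $\Pi_3'$ in which the variables $\sqrt{n_\ell\alpha_\ell}$, $\ell\ge1$, are iid gamma.*

Each sample now has its own bandwidth, and the common hazard is the most favourable one instead of the mean.

### 4.3 Minimax adaptation

For $\beta\in(0,1]$ and $\delta_1,\dots,\delta_d\ge0$, let $\Theta$ be the set of $\boldsymbol h^0\in\mathcal H^d$ for which some $g\in\mathcal H$ satisfies

$$
\omega(h^0_\ell-g;b)\le\delta_\ell\,b^\beta\qquad\text{for all }\ell\text{ and all }b\in(0,1].
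$$

Thus $\delta_\ell$ bounds the size of the $\ell$-th contrast and $\beta$ is its smoothness. Put

$$
m_\ell=\Big\lfloor\min\big\{(n_\ell\delta_\ell^2)^{1/(2\beta+1)},\,n_\ell^{1/3}\big\}\Big\rfloor,\qquad\varepsilon_*^2=N^{-2/3}+\frac1N\sum_{\ell=1}^dm_\ell.
$$

**Proposition 2.** *Every estimator $\hat{\boldsymbol h}$ satisfies $\sup_{\Theta}\mathbb E^0\mathcal L(\hat{\boldsymbol h})\ge\kappa\varepsilon_*^2$.*

By (6), no prior has worst-case posterior risk of smaller order than $\varepsilon_*^2$. None of our priors uses $\beta$ or the $\delta_\ell$, and they compare with this benchmark as follows.

**Corollary 1.** (i) *If the sample sizes are comparable and $\delta_\ell\equiv\delta$, then $\sup_\Theta\mathcal R(\Pi_2)\lesssim\varepsilon_*^2+1/n$. In particular, $\Pi_2$ and its posterior median attain the minimax rate whenever $\delta\ge n^{-1/2}$ or $d\le\sqrt n$.*

(ii) *If the sample sizes are comparable, $\delta_\ell\equiv\delta$ and $d\le n/27$, then*
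$$\sup_\Theta\mathcal R(\Pi_1)\asymp\varepsilon_*^2+(n\sqrt d)^{-2/3}.$$

(iii) *For arbitrary $n_\ell$ and $\delta_\ell$,*
$$\sup_\Theta\mathcal R(\Pi_3)\lesssim\varepsilon_*^2+\frac1N\sum_\ell(1+\log n_\ell),\qquad \sup_\Theta\mathcal R(\Pi_3')\lesssim\varepsilon_*^2+\frac dN.$$
*In particular, $\Pi_3'$ attains the minimax rate whenever $\delta_\ell\ge n_\ell^{-1/2}$ for all $\ell$.*

## 5 Illustrations

Take $n_\ell\equiv n$ and $2\le d\le\sqrt{n/27}$, so that both parts of Theorem 2 apply at every $\boldsymbol h^0$. We use the elementary fact that $\Omega(b)\asymp\delta b$ implies $R\asymp(\delta/n)^{2/3}+1/n$.

**Example 4.** (Identical populations.) Here $\Omega=0$ and $R=1/n$.

**Example 5.** (Proportional hazards.) Let $h_\ell^0=(1+\delta z_\ell)g\in\mathcal H$, where the numbers $z_\ell$ have mean zero and mean square one. Then $\Omega(b)\asymp\delta b$ by (7).

**Example 6.** (Outlying populations.) Let $k$ of the hazards equal $2+t$ and the others $1+t$, with $1\le k\le d/2$. Then $\Omega^2(b)=(k/d)(1-k/d)b^2$. In Theorem 3 take $g(t)=1+t$.

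Table 1 gives the resulting posterior risks.

**Table 1.** Exact orders of $\mathcal R(\Pi_1)$ and $\mathcal R(\Pi_2)$, and upper bounds for $\mathcal R(\Pi_3')$. For $\Pi_3$, add $(\log n)/n$ to the last column.

| | $\Pi_1$ | $\Pi_2$ | $\Pi_3'$ |
|---|---|---|---|
| Identical | $(n\sqrt d)^{-2/3}$ | $(nd)^{-2/3}$ | $(nd)^{-2/3}$ |
| Proportional | $\{(\delta+d^{-1/2})/n\}^{2/3}$ | $\{(\delta+d^{-1})/n\}^{2/3}$ | $\{(\delta+d^{-1})/n\}^{2/3}$ |
| $k$ outliers | $(k/d)^{1/3}n^{-2/3}$ | $(k/d)^{1/3}n^{-2/3}$ | $(nd)^{-2/3}+(k/d)n^{-2/3}$ |

The one-scale prior behaves as if one outlying population were always present. The two-scale prior pools identical populations fully, but a single real outlier brings it back to the square-root law. Sample-specific scales keep the pooled rate with up to $d^{1/3}$ outliers.

**Remark 2.** Our results concern the average loss, and not each sample separately. They do not identify rates below the parametric order $1/n$. The lower bound in Theorem 2 is about the posterior distribution, and does not exclude that a point estimator derived from $\Pi_1$ does better. Hazards with flat stretches or jumps, and other kernels, are not covered.

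## A Supplementary material

### A.1 Estimates for generalized gamma subordinators

Let $\xi$ be a generalized gamma subordinator. From (2),

$$
\mathbb E\,e^{\theta(\xi(v)-v)}\le e^{C\theta^2v},\qquad|\theta|\le1/2.\tag{8}
$$

**Lemma 1.** *There are $\kappa>0$ and $p\in(0,1/2]$, depending only on the index, such that for all $v\ge0$ and $y>0$:*

(i) $\mathbb E\exp\{\kappa(\xi(v)\wedge y-v\wedge y)^2/y\}\le2$;

(ii) $\mathbb P(|\xi(v)-y|>y/2)\ge p$ *if* $y\le2$;

(iii) $\mathbb P(|\xi(v)-y|>p\min\{y,\sqrt y\})\ge p$.

*Proof.* (i) If $v>y$, then $|\xi(v)\wedge y-y|\le|\xi(y)\wedge y-y|$. We may therefore assume $v\le y$, in which case $|\xi(v)\wedge y-v|\le\min\{|\xi(v)-v|,y\}$. For $0<z\le y$, apply (8) with $|\theta|$ a small multiple of $z/y$. This gives $\mathbb P(|\xi(v)-v|\ge z)\le2e^{-\kappa z^2/y}$, and (i) follows by integration.

(ii) Let $\nu=v\int_{2y}^\infty\rho$. For $y\le2$ we have $\int_0^{2y}s\rho(s)\,\mathrm ds\le Cy^{1-\sigma}$ and $\int_{2y}^{4y}\rho\ge\kappa y^{-\sigma}$. Hence the sum of the jumps of size at most $2y$ has mean at most $C_1y\nu$.

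If $\nu\ge1/(4C_1)$, a jump larger than $2y$ occurs with probability at least $1-e^{-1/(4C_1)}$. Otherwise, no such jump occurs with probability at least $e^{-1/(4C_1)}$. Independently, by Markov's inequality, the remaining jumps sum to less than $y/2$ with probability at least $1/2$.

(iii) By (ii) we may assume $y>2$. If $v\le y/4$, then $\mathbb P(\xi(v)<y/2)\ge1/2$. If $v>y/4$, let $W$ be the difference of two independent copies of $\xi(v)$. Then $\mathbb EW^2=2(1-\sigma)v$ and, since $v>1/2$, $\mathbb EW^4\le Cv^2$. The Paley–Zygmund inequality gives $\mathbb P(|W|>\kappa\sqrt y)\ge\kappa$. On this event one of the two copies is farther than $\kappa\sqrt y/2$ from $y$. ∎

The next lemma combines an exponential tilt with the classical block argument for small deviations [16].

**Lemma 2.** *Let $A\ge1$ and $U\le A$. Let $\varphi$ be absolutely continuous on $[0,U]$, with $\varphi(0)=0$ and $A^{-1}\le\varphi'\le A$. There is a constant $C$, depending only on $A$ and the index, such that for $0<\alpha\le r$,*

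$$
\mathbb P\Big(\sup_{u\le U}|\alpha\xi(u/\alpha)-\varphi(u)|\le Cr\Big)\ge\exp\Big[-C\Big\{1+\frac\alpha{r^2}+\frac1\alpha\int_0^U(\varphi'-1)^2\Big\}\Big].
$$

*Proof.* Extend $\varphi$ with slope one, and let $\theta(u)=1-\varphi'(u)^{-1/(1-\sigma)}$, so that $\Lambda'(\theta)=\varphi'$. The function $\theta$ takes values in a fixed compact subset of $(-\infty,1)$, and $|\theta|\le C|\varphi'-1|$. Define $\mathbb Q$ by

$$
\frac{\mathrm d\mathbb Q}{\mathrm d\mathbb P}=\exp\Big\{\int_0^{U/\alpha}\theta(\alpha v)\,\mathrm d\xi(v)-\frac1\alpha\int_0^U\Lambda(\theta(u))\,\mathrm du\Big\}.
$$

Under $\mathbb Q$, the process $\xi$ has Lévy intensity $e^{\theta(\alpha v)s}\rho(s)\,\mathrm ds\,\mathrm dv$. Therefore $Y(u)=\alpha\xi(u/\alpha)-\varphi(u)$ is centred and has independent increments.

Divide the $u$-axis into blocks of length $r^2/\alpha$. The increment $W$ of $Y$ over a block has variance of exact order $r^2$, and fourth cumulant at most $C\alpha^2r^2\le Cr^4$. Hölder's inequality gives $\mathbb E_{\mathbb Q}|W|\ge\kappa r$. Since $W$ is centred,

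$$
\tfrac12\mathbb E_{\mathbb Q}|W|\le\{\mathbb E_{\mathbb Q}W^2\cdot\mathbb Q(\pm W>0)\}^{1/2}.
$$

So each sign of $W$ has probability at least $2p_1$, for a constant $p_1>0$. By Kolmogorov's inequality, there is $C_1$ such that $Y$ moves more than $C_1r$ from its initial value within a block with probability at most $p_1$.

Given the past, with probability at least $p_1$ the process therefore moves by at most $C_1r$ in the block, and $W$ has sign opposite to the initial value of $Y$. Suppose this happens in each of the at most $1+U\alpha/r^2$ blocks that cover $[0,U]$. Then $|Y|\le C_1r$ at their endpoints, and the event $E=\{\sup_{[0,U]}|Y|\le2C_1r\}$ occurs. Thus $\mathbb Q(E)\ge p_1^{1+U\alpha/r^2}$.

Finally, fix $q>1$ so close to one that $q\theta$ stays in a fixed compact subset of $(-\infty,1)$. The function $\Lambda(q\theta)-q\Lambda(\theta)$ vanishes to second order at $\theta=0$, so

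$$
\log\mathbb E\Big(\frac{\mathrm d\mathbb Q}{\mathrm d\mathbb P}\Big)^q=\frac1\alpha\int_0^U\{\Lambda(q\theta)-q\Lambda(\theta)\}\le\frac C\alpha\int_0^U(\varphi'-1)^2.
$$

The claim follows from $\mathbb Q(E)\le\mathbb P(E)^{1-1/q}\{\mathbb E(\mathrm d\mathbb Q/\mathrm d\mathbb P)^q\}^{1/q}$. ∎

### A.2 Proofs of Section 3

Write

$$
K_\ell(r)=\min\{\alpha_\ell/r^2,\ 1/r\}.
$$

We shall see that this one function controls both the probability of being within distance $r$ of the truth and the complexity of $\tilde h_\ell$ at resolution $r$.

#### A.2.1 Small balls

**Lemma 3.** *Let $\tilde h_\ell$ be a nondecreasing process with independent increments. Let $m\ge2$ be an integer and $s,p\in(0,1]$. Suppose that, over each interval of length $1/m$ in $[0,1]$, the increments of $\tilde h_\ell$ and $h_\ell^0$ differ by at least $s$ with probability at least $p$. Then*
$$\mathbb P(D_\ell^2\le ps^2/64)\le e^{-pm/8}.$$

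*Proof.* For $u\in[0,1/m)$, consider the points $u+j/m$, $j=0,\dots,m-1$. Let $S(u)$ count the intervals between consecutive points on which the two increments differ by at least $s$.

Each such interval has an endpoint where $|\tilde h_\ell-h^0_\ell|\ge s/2$, and each point is an endpoint of at most two intervals. The sum of $\min\{(\tilde h_\ell-h_\ell^0)^2,1\}$ over the points is therefore at least $s^2S(u)/8$. Integrating in $u$ gives

$$
8mD_\ell^2/s^2\ge m\int_0^{1/m}S(u)\,\mathrm du.
$$

By independence, $\mathbb Ee^{-S(u)}\le(1-p/2)^{m-1}\le e^{-pm/4}$. Jensen's inequality yields $\mathbb E\exp(-8mD_\ell^2/s^2)\le e^{-pm/4}$, and Markov's inequality concludes the proof. ∎

Condition on $(\tilde g,\boldsymbol\alpha)$. Over an interval of length $1/m$, the increment of $\tilde h_\ell$ is distributed as $\alpha_\ell\xi(v)$ for some $v\ge0$. The increment of $h_\ell^0$ is at least $1/(Lm)$. By Lemma 1(iii), Lemma 3 applies with

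$$
s=(p/L)\min\{1/m,\sqrt{\alpha_\ell/m}\}.
$$

Take $m=\lfloor\kappa K_\ell(r)\rfloor$, with $\kappa$ so small that $r^2\le ps^2/64$. We obtain

$$
\Pi(D_\ell\le r\mid\tilde g,\boldsymbol\alpha)\le Ce^{-\kappa K_\ell(r)},\qquad r>0.\tag{9}
$$

When $m<2$, the bound holds trivially for a suitable $C$.

#### A.2.2 Proof of Proposition 1

We work conditionally on $(\tilde g,\boldsymbol\alpha)$ and drop the index $\ell$.

*Step 1: a fixed resolution.* For each $r\in(0,1]$ we construct $f^{(r)}$ and $V(r)\ge0$ such that

$$
\begin{gathered}
\sup\big|\tilde h\wedge B-\{(\tilde g\wedge2B)+f^{(r)}\}\wedge B\big|\le r,\\
\|f^{(r)}\|_{BV}\le3B\,V(r),\qquad\mathbb Ee^{V(r)/r}\le e^{CK(r)}.
\end{gathered}\tag{10}
$$

The function $f^\circ=(\tilde h\wedge B)-(\tilde g\wedge2B)$ makes no approximation error and has $\|f^\circ\|_{BV}\le3B$. If $\alpha>r/4$, then $1/r\le4K(r)$, so $f^{(r)}=f^\circ$ and $V(r)=1$ satisfy (10).

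Suppose that $\alpha\le r/4$, so that $K(r)=\alpha/r^2$. We approximate $Z(u)=\alpha\xi(u/\alpha)-u$ uniformly by a function of small variation, in the spirit of the truncated variation of [15]. Let

$$
\tau_0=0,\qquad \tau_{k+1}=\inf\{u>\tau_k:|Z(u)-Z(\tau_k)|>r\}.
$$

Since $Z$ is càdlàg, $\tau_k\to\infty$, and $|Z(\tau_{k+1})-Z(\tau_k)|\ge r$ whenever $\tau_{k+1}<\infty$. Put $F=Z(\tau_k)$ on $[\tau_k,\tau_{k+1})$, so that $|Z-F|\le r$. Let $V(r)$ be the total variation of $F$ on $[0,2B]$.

Set $\theta=2/r$, so that $\alpha\theta\le1/2$, and let $Z_k=Z(\tau_{k+1}\wedge2B)-Z(\tau_k\wedge2B)$. By (8), the two processes $\exp\{\pm\theta Z(u)-C\alpha\theta^2u\}$ are supermartingales. Optional stopping at the successive times $\tau_k\wedge2B$, together with Fatou's lemma, gives

$$
\mathbb E\exp\Big(\theta\sum_k\epsilon_kZ_k\Big)\le\exp(2BC\alpha\theta^2)
$$

for every deterministic sequence of signs $\epsilon_k$. Averaging over independent symmetric signs yields

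$$
\mathbb E\prod_k\cosh(\theta Z_k)\le e^{CK(r)}.
$$

Now $\cosh\ge1$, and $\cosh(2z/r)\ge e^{|z|/r}$ for $|z|\ge r$. The product is therefore at least $e^{V(r)/r}$, which proves the last bound in (10).

If $\alpha\xi(2B/\alpha)\ge B$, then

$$
\tilde h\wedge B=\{(\tilde g\wedge2B)+Z(\tilde g\wedge2B)\}\wedge B,
$$

and we take $f^{(r)}=F(\tilde g\wedge2B)$. Since $\tilde g$ is monotone and $F(0)=0$, we have $\|f^{(r)}\|_{BV}\le V(r)$. If instead $\alpha\xi(2B/\alpha)<B$, then $V(r)\ge|F(2B)|\ge B-1\ge1$, and we take $f^{(r)}=f^\circ$. This proves (10).

*Step 2: the random resolution.* The variable $\varrho$ takes values among the numbers $r=2^kn_\ell^{-1/2}\le2$. For such $r$, let $J(r)=3B\,V(r/30)/r$. Define $f=f^{(\varrho/30)}$ and $J=J(\varrho)$. Only the exponential moment of $J$ remains to be bounded.

Since $K(r/30)\le900K(r)$, (10) and Jensen's inequality give $\mathbb Ee^{2\lambda J(r)}\le e^{C\lambda K(r)}$ for all sufficiently small $\lambda>0$. Write

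$$
\mathbb Ee^{\lambda J}=1+\sum_r\mathbb E\big[(e^{\lambda J(r)}-1)\mathbb 1\{\varrho=r\}\big].
$$

A term with $K(r)\le1$ is at most $CK(r)$. For a term with $K(r)>1$, use the inclusion $\{\varrho=r\}\subset\{D\le r\}$, the Cauchy–Schwarz inequality and (9). The term is at most

$$
C\exp\{(C\lambda-\kappa)K(r)/2\}\le Ce^{-\kappa K(r)/4}
$$

if $\lambda$ is small enough. Because $K(2r)\le K(r)/2$, both groups of terms have bounded sums. ∎

#### A.2.3 Proof of Theorem 1

We need tests that remain valid when the alternative hazards are very large.

**Lemma 4.** *Let $w_1,\dots,w_d$ be measurable functions with $|w_\ell|\le B$, and let $I\subset\{1,\dots,d\}$. Put $s_\ell=B^2$ for $\ell\in I$, $s_\ell=\|w_\ell\|^2$ for $\ell\notin I$, and $S=\sum_\ell n_\ell s_\ell$. There is a test $\phi$ with $\mathbb E^0\phi\le e^{-\kappa S}$ and $\mathbb E_{\boldsymbol h}(1-\phi)\le e^{-\kappa S}$ for every $\boldsymbol h$ such that*

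$$
I=\Big\{\ell:\int_0^1h_\ell>B\Big\}\qquad\text{and}\qquad w_\ell(h_\ell-h^0_\ell)\ge w_\ell^2\ \text{ for }\ell\notin I.
$$

*Proof.* To a subject in a sample $\ell\notin I$, attach the statistic

$$
W=\Delta\,w_\ell(T)-\int_0^Tw_\ell h^0_\ell.
$$

The function $q(t)=\mathbb P_{\boldsymbol h}(T\ge t)=G_\ell(t)\exp(-\int_0^th_\ell)$ lies between $e^{-B}/L$ and $1$. Hence

$$
\mathbb E_{\boldsymbol h}W=\int w_\ell(h_\ell-h_\ell^0)\,q\ge\kappa\|w_\ell\|^2.
$$

Moreover $w_\ell^2h_\ell\le w_\ell^2h_\ell^0+Bw_\ell(h_\ell-h_\ell^0)$, so that

$$
\mathbb E_{\boldsymbol h}W^2\le2\int w_\ell^2h_\ell\,q+C\|w_\ell\|^2\le C\,\mathbb E_{\boldsymbol h}W.
$$

To a subject in a sample $\ell\in I$, attach

$$
W=\mathbb P^0(T=1,\Delta=0)-\mathbb 1\{T=1,\Delta=0\}.
$$

Its mean under $\mathbb P_{\boldsymbol h}$ is at least $(e^{-2L}-e^{-B})/L$.

In both cases $|W|\le C$, $\mathbb E^0W=0$, $\mathbb E^0W^2\le Cs_\ell$, $\mathbb E_{\boldsymbol h}W\ge\kappa_1s_\ell$ and $\mathbb E_{\boldsymbol h}W^2\le C\mathbb E_{\boldsymbol h}W$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we find a small constant $\theta>0$ for which

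$$
\mathbb E^0e^{\theta W}\le e^{\theta\kappa_1s_\ell/8},\qquad\mathbb E_{\boldsymbol h}e^{-\theta W}\le e^{-\theta\kappa_1s_\ell/2}.
$$

Reject when the sum of the $N$ statistics exceeds $\kappa_1S/4$, and apply Markov's inequality. ∎

We also use the following result [23, Theorem 2.7.5]. The monotone functions from $[0,1]$ to $[0,1]$ can be covered by $e^{C/r}$ brackets $[f^-,f^+]$ with $\|f^+-f^-\|\le r$. By the Jordan decomposition, the set $\{\|f\|_{BV}\le v\}$ can be covered by $e^{Cv/r}$ such brackets. We fix one covering for each set and each $r$. In the rest of this proof, constants may depend on $A$.

*Step 1: the denominator.* Let $\mathrm{LR}(\boldsymbol h)$ be the likelihood ratio of $\boldsymbol h$ to $\boldsymbol h^0$. A subject in sample $\ell$ contributes

$$
\Delta\log\frac{h_\ell}{h_\ell^0}(T)-\int_0^T(h_\ell-h^0_\ell)\tag{11}
$$

to its logarithm. Suppose that $A^{-1}\le h_\ell\le A$. Then (11) is bounded by a constant, and its second moment under $\mathbb P^0$ is at most $C\|h_\ell-h_\ell^0\|^2$. Its mean is

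$$
-\int_0^1\{h_\ell-h_\ell^0-h_\ell^0\log(h_\ell/h_\ell^0)\}(t)\,\mathbb P^0(T\ge t)\,\mathrm dt\ge-C\|h_\ell-h_\ell^0\|^2.
$$

Let $\Pi'$ be $\Pi$ conditioned on the event in (5). By Jensen's inequality,

$$
\log\int\mathrm{LR}\,\mathrm d\Pi\ge-Ax+\int\log\mathrm{LR}\,\mathrm d\Pi'.
$$

The last integral is a sum of independent, uniformly bounded variables, with total mean at least $-Cx$ and total variance at most $Cx$. Bernstein's inequality provides a constant $A_1$ such that

$$
\mathbb P^0\Big(\int\mathrm{LR}\,\mathrm d\Pi<e^{-A_1x}\Big)\le e^{-x}.\tag{12}
$$

*Step 2: coding the draws.* The variables $J_\ell$ of Proposition 1 are conditionally independent, and $d\le x$. For a large constant $A_2$, the event $\mathcal S=\{\sum_\ell J_\ell\le A_2x\}$ therefore satisfies

$$
\Pi(\mathcal S^c)\le C^de^{-\kappa A_2x}\le e^{-(A_1+1)x}.\tag{13}
$$

To each draw in $\mathcal S$ we assign a *code*, made of the following items:

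- the integers $k_\ell\ge0$ for which $\varrho_\ell=2^{k_\ell}n_\ell^{-1/2}$;
- the integers $j_\ell=\lfloor J_\ell\rfloor+1$, whose sum is at most $(A_2+1)x$;
- the set $I=\{\ell:\int_0^1\tilde h_\ell>B\}$;
- a bracket $[g^-,g^+]$ of size $N^{-1/3}$ containing $\tilde g\wedge2B$;
- for each $\ell$, a bracket $[f_\ell^-,f_\ell^+]$ of size $\varrho_\ell/30$ containing $f_\ell$, taken from the covering of $\{\|f\|_{BV}\le j_\ell\varrho_\ell\}$.

There are at most $2^{(A_2+1)x}$ vectors $(j_\ell)$ and $2^d$ sets $I$. The brackets can then be chosen in at most $\exp(CN^{1/3}+C\sum_\ell j_\ell)$ ways. So at most $e^{Cx}$ codes share a given vector $(k_\ell)$.

A code determines the functions

$$
h_\ell^\pm=\{(g^\pm+f_\ell^\pm)\wedge B\}\pm\varrho_\ell/30,\qquad w_\ell=(h_\ell^--h_\ell^0)_+-(h_\ell^0-h_\ell^+)_+.
$$

Every draw with this code satisfies $h_\ell^-\le\tilde h_\ell\wedge B\le h_\ell^+$, and

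$$
\|h_\ell^+-h_\ell^-\|\le N^{-1/3}+\varrho_\ell/10.
$$

Consequently $w_\ell$ lies between $0$ and $(\tilde h_\ell\wedge B)-h_\ell^0$, and differs from the latter by at most $h_\ell^+-h_\ell^-$. Since $h_\ell^0\le B-1$, we conclude that

$$
|w_\ell|\le B,\qquad w_\ell(\tilde h_\ell-h_\ell^0)\ge w_\ell^2,\qquad\|w_\ell\|\ge D_\ell-\varrho_\ell/10-N^{-1/3}.
$$

*Step 3: testing.* Let $M\ge100$, and retain only the codes of draws in $\mathcal S$ with $N\mathcal L>Mx$. For such a draw, put $Q=\sum_\ell n_\ell\varrho_\ell^2=\sum_\ell4^{k_\ell}$. Then

$$
Mx<N\mathcal L\le Q\le d+4N\mathcal L\le5N\mathcal L.
$$

In particular $N^{1/6}\le\sqrt x\le\sqrt Q/10$. By the triangle inequality, the quantity $S$ of Lemma 4 satisfies

$$
\sqrt S\ge\sqrt{N\mathcal L}-\sqrt Q/10-N^{1/6}\ge\sqrt Q/5.
$$

Let $\phi$ be the maximum of the tests of Lemma 4 over the retained codes. Then

$$
\mathbb E^0\phi\le e^{Cx}\sum_{(k_\ell):\,Q>Mx}e^{-\kappa Q}\le e^{Cx-\kappa Mx/2}\Big(\sum_{k\ge0}e^{-\kappa4^k/2}\Big)^d.
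$$

For $M$ large, this is at most $e^{-x}$. Also $\mathbb E_{\boldsymbol h}(1-\phi)\le e^{-\kappa Mx}\le e^{-(A_1+1)x}$ for every draw in $\mathcal S$ with $N\mathcal L>Mx$. By Fubini's theorem and (13),

$$
\mathbb E^0\Big[(1-\phi)\int_{N\mathcal L>Mx}\mathrm{LR}\,\mathrm d\Pi\Big]\le2e^{-(A_1+1)x}.
$$

Together with (12), this bounds the expected posterior probability by $e^{-x}+e^{-x}+2e^{-x}$. ∎

### A.3 Proofs of Section 4

#### A.3.1 Prior mass

The first lemma writes a true hazard as an approximate function of a reference hazard.

**Lemma 5.** *Let $h,g\in\mathcal H$ and $b\in(0,1]$. There is a piecewise linear $\varphi$ on $[0,\infty)$, with $\varphi(0)=0$ and slopes in $[(2L^2)^{-1},2L^2]$, such that*

$$
\|\varphi\circ g-h\|^2+b^2\int_0^\infty(\varphi'-1)^2\le C\omega^2(h-g;b).
$$

*Proof.* Write $e=h-g$ and $\omega=\omega(e;b)$. Divide $[0,1]$ into $m=\lceil2/b\rceil\le3/b$ equal cells $I_j$. Let $u_j$, $y_j$ and $e_j=y_j-u_j$ be the averages of $g$, $h$ and $e$ over $I_j$.

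Let $\varphi$ interpolate the points $(0,0),(u_1,y_1),\dots,(u_m,y_m)$ and continue with slope one. The bounds on its slopes hold because $u_1,y_1\in[1/L,2L]$, and consecutive differences of both sequences lie in $[1/(Lm),L/m]$.

Points in the same or in adjacent cells are within distance $b$. By Jensen's inequality,

$$
E:=\sum_j\int_{I_j}(e-e_j)^2+\frac1m\sum_{j<m}(e_{j+1}-e_j)^2\le m\iint_{0<t'-t\le b}\{e(t')-e(t)\}^2\,\mathrm dt\,\mathrm dt'\le3\omega^2.
$$

Also

$$
|e_1|\le\|e\|+\sum_{j<m}|e_{j+1}-e_j|\le\|e\|+m\sqrt E\le C\omega/b.
$$

Therefore

$$
\int_0^\infty(\varphi'-1)^2=\frac{e_1^2}{u_1}+\sum_{j<m}\frac{(e_{j+1}-e_j)^2}{u_{j+1}-u_j}\le Le_1^2+Lm^2E\le C\omega^2/b^2.
$$

Finally, let $\psi(u)=\varphi(u)-u$, so that $\psi(u_j)=e_j$ and $\varphi\circ g-h=\psi\circ g-e$. Let $t\in I_j$. If $g(t)\ge u_1$, then $|\psi(g(t))-e_j|$ is at most the largest difference between $e_j$ and a neighbouring average. If $g(t)<u_1$, then $j=1$ and $|\psi(g(t))-e_1|\le L^2|e_1|/m$. Hence

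$$
\|\psi\circ g-e\|^2\le C(E+e_1^2/m^2)\le C\omega^2.\qquad∎
$$

**Lemma 6.** *There is a constant $r_*\in(0,1]$ with the following property. Let the root be* (4)*. Let $g\in\mathcal H$ and $0<a_0\le r_*$. For $\ell\ge1$, let $0<a_\ell\le r_\ell\le r_*$, $b_\ell\in(0,1]$ and $\omega_\ell=\omega(h_\ell^0-g;b_\ell)$. Conditionally on any values $\alpha_\ell\in[a_\ell/2,a_\ell]$, $\ell=0,\dots,d$, the event*

$$
C^{-1}\le\tilde h_\ell\le C\quad\text{and}\quad\|\tilde h_\ell-h_\ell^0\|^2\le C(a_0^2+r_\ell^2+\omega_\ell^2)\quad\text{for all }\ell\ge1
$$

*has probability at least*

$$
\exp\Big[-C\Big\{\frac1{a_0}+\sum_{\ell=1}^d\Big(1+\frac{a_\ell}{r_\ell^2}+\frac{\omega_\ell^2}{a_\ell b_\ell^2}\Big)\Big\}\Big].\tag{14}
$$

*Proof.* Since $c_0$ is gamma distributed, $\lambda=\alpha_0c_0/2$ belongs to $[1,2]$ with probability at least $e^{-C/a_0}$. Fix such a value of $c_0$. Then $\tilde g(t)=\alpha_0\xi_0(\lambda(t+1)/\alpha_0)$.

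Extend $g$ to $[-1,0]$ by $g(t)=(1+t)g(0)$. Apply Lemma 2 to $\xi_0$, with $\varphi(u)=g(u/\lambda-1)$, $U=2\lambda$ and $r=\alpha=\alpha_0$. It shows that $\sup|\tilde g-g|\le Ca_0$ with probability at least $e^{-C/a_0}$. If $r_*$ is small, then $\tilde g\le B$ on this event.

Let $\varphi_\ell$ be the function given by Lemma 5 for $h_\ell^0$, $g$ and $b_\ell$. By Lemma 2, the event

$$
\sup_{u\le B}|\alpha_\ell\xi_\ell(u/\alpha_\ell)-\varphi_\ell(u)|\le Cr_\ell
$$

has probability at least $\exp[-C\{1+a_\ell/r_\ell^2+\omega_\ell^2/(a_\ell b_\ell^2)\}]$. These $d+1$ events are conditionally independent.

On their intersection, $\sup|\tilde h_\ell-\varphi_\ell\circ g|\le C(a_0+r_\ell)$, because $\varphi_\ell$ is Lipschitz. Since $\varphi_\ell\circ g$ takes values in $[(2L^3)^{-1},4L^3]$, the bounds on $\tilde h_\ell$ hold if $r_*$ is small. The bound on $\|\tilde h_\ell-h_\ell^0\|$ follows from Lemma 5. ∎

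#### A.3.2 Proof of Theorem 2(i)

Write $\varepsilon=\varepsilon_j$ and $x=N\varepsilon^2$, so that $x\ge\max\{N^{1/3},d\}$. By (7) with $b=n^{-1/3}$, there is $C_0\ge1$ such that

$$
\varepsilon\le C_0n^{-1/3}.\tag{15}
$$

Since $R<\varepsilon^2$, we can choose $b$ with $\Omega^2(b)+1/(nb)\le\varepsilon^2$. Let $\theta=r_*/C_0$, and apply Lemma 6 with

$$
g=\bar h^0,\qquad b_\ell=b,\qquad r_\ell=\theta\varepsilon,\qquad a_\ell=\theta C_0^{-3}n\varepsilon^4\qquad(\ell\ge1).
$$

By (15), $a_\ell\le r_\ell\le r_*$. Because $1/b\le n\varepsilon^2$ and $\sum_\ell\omega_\ell^2\le d\varepsilon^2$, the sum in (14) is at most $Cdn\varepsilon^2$.

For $\Pi_1$, take $a_0=a_1$. Then $1/a_0\le Cdn\varepsilon^2$, since $\varepsilon^6\ge1/(n^2d)$. For $\Pi_2$, take $a_0=\theta\varepsilon$. The same bound holds, since $\varepsilon^3\ge1/(nd)$. In both cases $a_0\le\varepsilon$.

A gamma variable falls in $[a/2,a]$ with probability at least $\kappa a^C$ when $a\le1$. Here $a_0,a_1\ge\kappa/N$. The scales therefore lie in the required intervals with probability at least $\kappa N^{-C}\ge e^{-Cx}$. Thus (5) holds for a constant $A$, and Theorem 1 applies. ∎

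#### A.3.3 Proof of Theorem 2(ii)

We need two more upper bounds on prior mass. The first says that a small scale is incompatible with heterogeneity.

**Lemma 7.** *If $\alpha_1=\dots=\alpha_d=\alpha$ and $b\in(0,1]$, then*

$$
\Pi\Big(\frac1d\sum_\ell D_\ell^2\le\kappa\,\Omega^2(b)\ \Big|\ \tilde g,\alpha\Big)\le\exp\Big\{\frac{Cd}b-\frac{\kappa\,d\,\Omega^2(b)}{\alpha b^2}\Big\}.
$$

*Proof.* To a nonnegative nondecreasing function $h$, associate the pair

$$
\Phi(h)=\Big(t\mapsto h(t)\wedge B,\quad(t,s)\mapsto\{h(t+s)-h(t)\}\wedge Lb\Big).
$$

We regard it as an element of the Hilbert space $L^2(b^2\mathrm dt)\oplus L^2(b^{-1}\mathrm dt\,\mathrm ds)$, with norm $|\cdot|$. The second component is defined for $0\le s\le b$ and $0\le t\le1-s$.

The truncations have no effect on $\mathcal H$, so $d\,\Omega^2(b)=\min_\Psi\sum_\ell|\Phi(h_\ell^0)-\Psi|^2$. They are bounded and $1$-Lipschitz, so $|\Phi(\tilde h_\ell)-\Phi(h_\ell^0)|^2\le CD_\ell^2$. Taking $\Psi=\Phi(\tilde g)$, we get

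$$
d\,\Omega^2(b)\le C\sum_\ell D_\ell^2+2\alpha b^2\sum_\ell Y_\ell,\qquad Y_\ell=\frac{|\Phi(\tilde h_\ell)-\Phi(\tilde g)|^2}{\alpha b^2}.
$$

If $\kappa$ is small, the event in the lemma thus implies $\sum_\ell Y_\ell\ge d\,\Omega^2(b)/(4\alpha b^2)$. The $Y_\ell$ are conditionally independent, so it suffices to show that $\mathbb E[e^{\kappa Y_\ell}\mid\tilde g,\alpha]\le e^{C/b}$.

Let $\Gamma(t,s)$ be the second component of $\Phi(\tilde h_\ell)-\Phi(\tilde g)$. Then

$$
Y_\ell=\int_0^1\frac{(\tilde h_\ell\wedge B-\tilde g\wedge B)^2}\alpha\,\mathrm dt+\frac1{b^2}\int_0^b\!\!\int_0^b\ \sum_{j\ge0:\,u+jb\le1-s}\frac{\Gamma(u+jb,s)^2}{\alpha b}\,\mathrm du\,\mathrm ds.
$$

The first integrand is distributed as $B$ times the variable $(\xi(v)\wedge y-v\wedge y)^2/y$ of Lemma 1(i), with $y=B/\alpha$. Each summand is distributed as $L$ times such a variable, with $y=Lb/\alpha$. There are at most $2/b$ summands, and they are independent because $s\le b$.

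By Jensen's inequality, for small $\kappa$ the two terms have exponential moments of order $2\kappa$ at most $2$ and $2^{2/b}$, respectively. The Cauchy–Schwarz inequality completes the proof. ∎

The second bound is the cost of following even one hazard.

**Lemma 8.** *If the root is* (4)*, then $\Pi(D_\ell\le r)\le Ce^{-\kappa/r}$ for all $r>0$.*

*Proof.* Let $m\ge2$, and condition on the scales and on a value $c_0\le m$. The process $\tilde h_\ell$ then has independent increments. Its increment over an interval of length $1/m$ is distributed as $F(W)$, where

$$
F(w)=\alpha_\ell\xi_\ell(\alpha_0w/\alpha_\ell),\qquad W=\xi_0(v),\qquad v=c_0/(2m)\le1/2.
$$

Let $y\ge1/(Lm)$ be the increment of $h_\ell^0$ over the same interval, and put

$$
w_*=\sup\{w:\mathbb P(F(w)>y/2)\le1/2\}\in(0,\infty).
$$

For $w<w_*$, we have $F(w)\le y/2$ with probability at least $1/2$. For $w>3w_*$, the variable $F(w)$ is a sum of three independent copies of $F(w/3)$. It therefore exceeds $3y/2$ with probability at least $1/8$.

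Moreover $\mathbb P(W\notin[w_*,3w_*])\ge p$. If $w_*\le1$, this is Lemma 1(ii) at the point $2w_*$. If $w_*>1$, it follows from Markov's inequality.

Lemma 3 thus applies with $s=1/(2Lm)$ and probability $p/8$. Removing the conditioning,

$$
\Pi(D_\ell\le\kappa/m)\le e^{-pm/64}+\mathbb P(c_0>m)\le Ce^{-\kappa' m}.
$$

Take $m=\lfloor\kappa/r\rfloor$. The claim is trivial when this is less than two. ∎

We now prove Theorem 2(ii). Write $\Pi=\Pi_j$, $\varepsilon=\varepsilon_j$, $x=N\varepsilon^2$ and $z=n\varepsilon^2\ge4$. Let $E=\{\mathcal L<\eta\varepsilon^2\}$.

Condition (5) was verified in Section A.3.2, so (12) holds. Since $\mathbb E^0\mathrm{LR}\le1$,

$$
\mathbb E^0\,\Pi(E\mid\boldsymbol X)\le e^{-x}+e^{A_1x}\,\Pi(E).
$$

As $1\le dz\le x\le Ldz$, it suffices to prove the following claim: *for every $A_3>0$, a sufficiently small constant $\eta$ gives $\Pi(E)\le Ce^{-A_3dz}$, with $C$ independent of $A_3$.*

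On $E$ we have $d^{-1}\sum_\ell D_\ell^2<L\eta\varepsilon^2$. At least half of the $D_\ell$ are therefore at most $r=\sqrt{2L\eta}\,\varepsilon$. In particular, for every event $E'$,

$$
\Pi(E\cap E')\le2\max_\ell\Pi(\{D_\ell\le r\}\cap E').\tag{16}
$$

Take $E'=\{\alpha_1<\lambda z\varepsilon^2\}$, where the small constant $\lambda$ will be chosen before $\eta$.

*Large scales.* By (15), $1/\varepsilon\ge\kappa z$. Outside $E'$ we thus have

$$
K_\ell(r)\ge\kappa z\min\{\lambda/\eta,\ \eta^{-1/2}\}.
$$

Apply (9), conditional independence, and a union bound over the subsets of $\{1,\dots,d\}$ with at least $d/2$ elements. This gives

$$
\Pi(E\setminus E')\le\exp\big[Cd-\kappa dz\min\{\lambda/\eta,\ \eta^{-1/2}\}\big].\tag{17}
$$

*Small scales.* We distinguish three cases.

(a) Suppose that $R\ge\varepsilon^2/2$. Take $b=2/(nR)$, which is at most one because $z\ge4$. By the definition of $R$,

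$$
\Omega^2(b)\ge R-\frac1{nb}=\frac R2\ge\frac{\varepsilon^2}4,\qquad \frac z4\le\frac1b\le\frac z2.
$$

For small $\eta$, Lemma 7 gives

$$
\Pi(E\cap E')\le\exp(Cdz-\kappa dz/\lambda).
$$

(b) Suppose that $R<\varepsilon^2/2$ and $j=1$. Then $n^2d\,\varepsilon^6\le8$, that is, $1/(z\varepsilon^2)\ge dz/8$. For small $\eta$ we have $r<1/(2L)$. Since $h^0_\ell\ge1/L$, the event $D_\ell\le r$ then forces $\tilde h_\ell(1)\ge1/(2L)$. On $E'$ this implies

$$
\xi_\ell(\xi_0(c_0))=\frac{\tilde h_\ell(1)}{\alpha_1}\ge\frac{dz}{16L\lambda}.
$$

Let $\Lambda_0$ be the function (2) for the index $\sigma_0$. Since $c_0$ is gamma distributed,

$$
\mathbb Ee^{\theta\xi_\ell(\xi_0(c_0))}=\mathbb Ee^{c_0\Lambda_0(\Lambda(\theta))}<\infty
$$

for small $\theta>0$. By (16), $\Pi(E\cap E')\le C\exp(-\kappa dz/\lambda)$.

(c) Suppose that $R<\varepsilon^2/2$ and $j=2$. Then $nd\,\varepsilon^3\le3$, that is, $1/\varepsilon\ge dz/3$. By (16) and Lemma 8, $\Pi(E\cap E')\le C\exp(-\kappa dz/\sqrt\eta)$.

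Choose $\lambda$ so small that the bounds in (a) and (b) are at most $Ce^{-A_3dz}$. Then choose $\eta$ so small that the same holds in (c) and in (17). This proves the claim.

Finally, $x\ge4$ gives $\mathcal R(\Pi_j)\ge\eta\varepsilon^2(1-2e^{-4})$. The matching upper bound follows from part (i). ∎

#### A.3.4 Proof of Theorem 3

Let $x=N\varepsilon_3^2$. Since $n_\ell R_\ell(g)\ge1$, we have $x\ge\max\{N^{1/3},d\}$. Choose $g\in\mathcal H$ attaining the infimum in $\varepsilon_3^2$ up to a factor two, and put $\epsilon_\ell^2=2R_\ell(g)$. By (7),

$$
n_\ell^{-1/2}\le\epsilon_\ell\le C_0n_\ell^{-1/3}
$$

for some $C_0\ge1$. Choose $b_\ell$ with $\omega^2(h_\ell^0-g;b_\ell)+1/(n_\ell b_\ell)\le\epsilon_\ell^2$. With $\theta=r_*/C_0$, apply Lemma 6 to

$$
a_0=\theta N^{-1/3},\qquad r_\ell=\theta\epsilon_\ell,\qquad a_\ell=\theta C_0^{-3}n_\ell\epsilon_\ell^4.
$$

As in Section A.3.2, the expression in braces in (14) is at most $C(N^{1/3}+\sum_\ell n_\ell\epsilon_\ell^2)\le Cx$. On the event of Lemma 6, $\sum_\ell n_\ell\|\tilde h_\ell-h^0_\ell\|^2\le Cx$.

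It remains to bound the probability that $\alpha_\ell\in[a_\ell/2,a_\ell]$. For $\ell=0$ it is at least $\kappa N^{-C}$. For $\ell\ge1$ under $\Pi_3$ it is at least $\kappa n_\ell^{-C}$, because $a_\ell\ge\kappa/n_\ell$.

Under $\Pi_3'$ it is the probability that a gamma variable lies in $[y/\sqrt2,y]$, where $y=\sqrt{n_\ell a_\ell}$ is a constant multiple of $n_\ell\epsilon_\ell^2\ge1$. This is at least $\exp(-Cn_\ell\epsilon_\ell^2)$, so the logarithmic terms are not needed in $x$.

In both cases (5) holds, and Theorem 1 applies. ∎

#### A.3.5 Proof of Proposition 2

We use Assouad's method [22, Chapter 2]. Let $g(t)=1+t$ and $\psi(t)=(\min\{t,1-t\})_+$. For bits $\vartheta_{\ell,j}\in\{0,1\}$ and a small constant $\kappa_0\le1/4$, set

$$
h_\ell(t)=g(t)+a_\ell\sum_{j=0}^{m_\ell-1}\vartheta_{\ell,j}\,\psi(m_\ell t-j),\qquad a_\ell^2=\kappa_0m_\ell/n_\ell.
$$

Since $m_\ell\le n_\ell^{1/3}$, we have $a_\ell m_\ell\le1/2$, and so $h_\ell\in\mathcal H$. If $m_\ell=0$, then $h_\ell=g$. Otherwise

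$$
\omega^2(h_\ell-g;b)\le2a_\ell^2\min\{1,m_\ell b\}^2\le2\kappa_0\,m_\ell^{2\beta+1}b^{2\beta}/n_\ell\le\delta_\ell^2b^{2\beta}.
$$

All these vectors therefore belong to $\Theta$.

Changing one bit replaces $h_\ell$ by a function $h_\ell^\dagger$ that differs from it on one cell only, with $n_\ell\|h_\ell-h_\ell^\dagger\|^2=\kappa_0/12$. By the computation following (11), the Kullback–Leibler divergence between the two laws of the data is at most $C\kappa_0$. For small $\kappa_0$, Pinsker's inequality bounds their total variation distance by $1/2$.

For real $y,u,u'$ with $|u-u'|\le2$,

$$
\min\{(y-u)^2,1\}+\min\{(y-u')^2,1\}\ge(u-u')^2/4.
$$

Hence, when the bits are independent and uniform, each cell contributes at least $\kappa_0/192$ to the expectation of $N\mathcal L(\hat{\boldsymbol h})$. This gives the lower bound $\kappa N^{-1}\sum_\ell m_\ell$.

Now repeat the construction with the same bits in all samples, using $m=\lfloor N^{1/3}\rfloor$ cells and $a^2=\kappa_0m/N$. The $d$ hazards coincide, so the vector belongs to $\Theta$. The same argument gives the lower bound $\kappa m/N\ge\kappa N^{-2/3}/2$. The larger of the two bounds has order $\varepsilon_*^2$. ∎

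#### A.3.6 Proof of Corollary 1

Let $\boldsymbol h^0\in\Theta$, with common hazard $g$. In the definition of $R_\ell(g)$, take either $b=\min\{1,(n_\ell\delta_\ell^2)^{-1/(2\beta+1)}\}$ or $b=n_\ell^{-1/3}$, using (7) for the second choice. This shows that

$$
n_\ell R_\ell(g)\le C(1+m_\ell).
$$

Part (iii) follows from Theorem 3. For its last assertion, note that $\varepsilon_*^2\ge d/N$ when every $m_\ell\ge1$.

In parts (i) and (ii), the mean minimizes the sum of squared seminorms, so

$$
\Omega^2(b)\le\frac1d\sum_\ell\omega^2(h^0_\ell-g;b)\le\delta^2b^{2\beta}.
$$

The same two choices of $b$, with $n$ in place of $n_\ell$, give $R\lesssim\varepsilon_*^2+1/n$. Theorem 2(i) now yields both upper bounds. The term $1/n$ is at most $C\varepsilon_*^2$ if $\delta\ge n^{-1/2}$ or $d\le\sqrt n$. It is at most $(n\sqrt d)^{-2/3}$ if $d\le n$.

For the lower bound in (ii), Proposition 2 and (6) give the term $\varepsilon_*^2$. The set $\Theta$ also contains vectors of identical hazards. At such a vector $n\varepsilon_1^2=1+(n/d)^{1/3}\ge4$, and Theorem 2(ii) gives the term $(n\sqrt d)^{-2/3}$. ∎
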